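\documentclass[a4paper]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage{geometry}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\cM{\mathcal{M}}
\def\cL{\mathcal{L}}
\def\x{\mathrm{x}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Collapse and metastability in sampling the Poisson-Boltzmann equation with a Coulomb cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Tang and Zhang justified solving stationary nonlinear Fokker-Planck equations by sampling the $N$-body Gibbs measure, for bounded kernels at high temperature. For the three-dimensional Poisson-Boltzmann equation they suggested cutting off the Coulomb kernel at distance $N^{-\gamma}$. We determine whether their entropy estimate extends to this setting, for two monovalent species in a smooth bounded domain, any even Lipschitz cutoff profile, any inverse temperature $\beta$ and any $0<\gamma<1$. If the profile is positive definite, the entropy of the Gibbs measure relative to the product of the Poisson-Boltzmann densities is $O(1+N^{1-4\gamma})$. For every other profile, including the suggested one, a positive fraction of the particles collapses into a ball of radius $N^{-\gamma}$. In that case we find the lifetime of the Poisson-Boltzmann state. The Langevin dynamics started from the product measure obeys the same entropy bound until time $\exp\big((1+o(1))\gamma^2N^{1-\gamma}\log^2N/(\beta\kappa)\big)$, where $\kappa$ is a variational constant of the profile, and afterwards its relative entropy per particle diverges.
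\end{abstract}

\section{Introduction}

The Poisson-Boltzmann (PB) equation describes an electrolyte at equilibrium. It is a system of two stationary nonlinear Fokker-Planck equations for the probability densities $\rho_\pm$ of the cations and the anions. In a bounded domain $D\subset\R^3$ with no flux through the boundary, it reads
\begin{gather}\label{eq:pnp}
\pm\nabla\cdot\big(\rho_\pm\nabla(U+\phi)\big)+\beta^{-1}\Delta\rho_\pm=0,\qquad \phi=W*(a_+\rho_+-a_-\rho_-),\qquad W(x)=\frac1{|x|}.
\end{gather}
Here, $U$ is the external potential and $a_\pm$ are the proportions of the two species. The physical constants are absorbed into $\beta$ and $U$.

One way to solve such equations is to simulate the underlying $N$-particle system for a long time \cite{LLT}. Li, Tang and Zhang \cite{LTZ} proposed to sample its Gibbs measure instead. For bounded kernels and small $\beta$, they proved that the entropy of the Gibbs measure relative to the tensorized stationary solution is bounded in $N$, and deduced that the empirical measure converges at rate $N^{-1/2}$. The PB equation is one of their two applications, but in three dimensions its Gibbs measure cannot be normalized. One remedy suggested in \cite[Section 5.1]{LTZ} is to replace $W$ by
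\begin{gather}\label{eq:cutoff}
W_r(x)=r^{-1}w(x/r),\qquad r=N^{-\gamma},
\end{gather}
for some $\gamma>0$, where $w(x)=1/|x|$ outside the unit ball and
\begin{gather}\label{eq:quadratic}
w(x)=\tfrac12(3-|x|^2),\qquad |x|\le1.
\end{gather}
This is also a standard cutoff in mean field limits for one species \cite{LP}. Since $\|W_r\|_\infty\to\infty$, the theory in \cite{LTZ} does not cover this model, as is pointed out there. We ask whether it can be extended to do so.

Other available results do not answer this question. Sharp bounds on the marginals are known for regular kernels \cite{Lacker,RW}. For singular kernels, bounds on the centered partition function that are uniform in $N$ have recently been proved in \cite{DJ,WZ,DGR,DRG}, and they include the repulsive three-dimensional Coulomb gas at every temperature. These works concern one species and a fixed kernel. For charges of both signs, Kennedy \cite{Kennedy} justified the PB equation for a stable grand canonical gas, and a dynamical mean field limit in the plane is proved in \cite{MPS}.

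In this paper, we show that the answer depends on the shape of the cutoff, and not on $\gamma\in(0,1)$ or on the temperature. The relevant quantity is
\begin{gather}\label{eq:kappa}
\kappa=\sup\Big\{-\frac12\iint w(x-y)\,\sigma(dx)\sigma(dy):\ \sigma\text{ a signed measure},\ |\sigma|(\R^3)\le1\Big\},
\end{gather}
which vanishes exactly when $w$ is positive definite. If $\kappa=0$, the entropy bound of \cite{LTZ} holds at every temperature, with an extra term $Nr^4$ due to the cutoff. If $\kappa>0$, a typical Gibbs sample has a positive fraction of its particles in one ball of radius $r$ (Theorem \ref{thm:gibbs}). The profile \eqref{eq:quadratic} has $\kappa>0$, and so does every profile that is analytic near the origin.

Our main result, Theorem \ref{thm:life}, says how much of the estimate survives when $\kappa>0$. Start the Langevin dynamics from independent particles with laws $\rho_\pm$, and set
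\begin{gather}\label{eq:Gamma}
\Gamma_N=\frac{Nr\log^2(1/r)}{\beta\kappa}=\frac{\gamma^2}{\beta\kappa}\,N^{1-\gamma}\log^2N.
\end{gather}
For every $\varepsilon>0$, the relative entropy is $O(1+Nr^4)$ at all times before $e^{(1-\varepsilon)\Gamma_N}$, and it is much larger than $N$ at all times after $e^{(1+\varepsilon)\Gamma_N}$. Thus the simulation represents the PB solution for a stretched exponential time, although the measure that it is meant to sample does not.

The mechanism of the collapse is classical: it is that of the catastrophic potentials of Fisher and Ruelle \cite{FR,Ruelle}, and this part of our proof is short. The main work is to find the lifetime. For a fixed mean field kernel, metastable states live for times exponential in $N$ (see, e.g., \cite{BdH,Monmarche}). Here the exit is triggered by a droplet of order $Nr\log(1/r)=o(N)$ particles. Heuristically, gathering $n$ particles at scale $r$ costs about $2n\log(1/r)$ in entropy and gains $\beta\kappa n^2/(Nr)$ in energy, and the maximum of the difference is $\Gamma_N$. To prove this, one has to control all the other particles with an error $o(\Gamma_N)$, and $\Gamma_N$ is an arbitrarily small power of $N$ when $\gamma$ is close to $1$.

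We borrow several tools. These are the restricted ensembles of Penrose and Lebowitz \cite{PL}, Onsager's smearing of charges \cite{Onsager}, the relative entropy and modulated free energy arguments of \cite{JW,BJW,LTZ}, and the method of canonical paths \cite{HKS,DS}. Splitting off the singular part of a centered kernel is also used in \cite{DRG}.

The paper has three further sections. Section \ref{sec:setup} introduces the model and examines the constant $\kappa$. Section \ref{sec:gibbs} proves the dichotomy for the Gibbs measure, by estimating the weight of configurations with a given number of crowded particles. Section \ref{sec:life} combines that estimate with a construction of droplets to determine the lifetime.

\section{Setup and properties of the cutoff model}\label{sec:setup}

We describe the particle system in section \ref{subsec:particles}, compare its Gibbs measure with the PB solution in section \ref{subsec:pb}, and discuss the cutoff profiles in section \ref{subsec:profiles}.

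\subsection{The particle system and its Gibbs measure}\label{subsec:particles}

The following data are fixed throughout.
\begin{itemize}
\item A bounded connected open set $D\subset\R^3$ with smooth boundary, and $U\in C^1(\bar D)$.
\item Numbers $\beta>0$, $\gamma\in(0,1)$ and $a_\pm>0$ with $a_++a_-=1$. We put $a=\min(a_+,a_-)$.
\item A profile, that is, an even Lipschitz function $w:\R^3\to\R$ with $w(x)=1/|x|$ for $|x|\ge1$.
\end{itemize}
The constants $c,C>0$ may depend on these data and on the parameters of the statement being proved, but never on $N$. All estimates are for $N$ large enough. We write
\[
r=N^{-\gamma},\qquad L=\log(1/r),\qquad g(x)=\frac1{\max(|x|,r)}.
\]
Then $|W_r|\le Cg$, and $Nr$ is a positive power of $N$.

There are $N$ particles with signs $z_i=\pm1$. The number $N_\pm$ of each sign satisfies $|N_\pm-a_\pm N|\le1$. For $\x=(x_1,\dots,x_N)\in D^N$, the energy and the Gibbs measure are
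\begin{gather}
E_N(\x)=\sum_iz_iU(x_i)+\frac1N\sum_{i<j}z_iz_jW_r(x_i-x_j),\qquad \rho_N\propto e^{-\beta E_N}1_{D^N}.
\end{gather}
The Langevin dynamics is
\begin{gather}\label{eq:sde}
dX_i=-\nabla_{x_i}E_N(X)\,dt+\sqrt{2/\beta}\,dB_i,\qquad\text{with normal reflection at }\partial D.
\end{gather}
It is the $\rho_N$-reversible diffusion with Dirichlet form $\beta^{-1}\int|\nabla f|^2d\rho_N$ on $H^1(D^N)$. We denote its generator by $\cL$.

\subsection{The Poisson-Boltzmann solution}\label{subsec:pb}

By the PB solution we mean the solution of \eqref{eq:pnp} of the form
\begin{gather}\label{eq:pb}
\rho_\pm=Z_\pm^{-1}e^{\mp\beta(U+\phi)}1_D,\qquad \phi=W*(a_+\rho_+-a_-\rho_-),
\end{gather}
with $\phi$ bounded. We recall its standard construction. The functional
\[
\frac1{8\pi}\int_{\R^3}|\nabla\phi|^2+\frac1\beta\sum_\pm a_\pm\log\int_De^{\mp\beta(U+\phi)}
\]
is strictly convex, lower semicontinuous and coercive on $\dot H^1(\R^3)$. Its minimizer satisfies $-\Delta\phi=4\pi(a_+\rho_+-a_-\rho_-)$ against bounded test functions in $\dot H^1$. For large $K$, the right side is nonpositive where $\phi>K$, so testing with $\min((\phi-K)_+,1)$ gives $\phi\le K$. The lower bound is similar.

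Put $\rho_i=\rho_{z_i}$ for the density assigned to particle $i$, and
\[
\pi_N=\rho_{z_1}\otimes\dots\otimes\rho_{z_N}.
\]
The symbols $\bP$ and $\E$ always refer to $\pi_N$, and $\cH(\cdot\mid\cdot)$ is the unscaled relative entropy. For an even kernel $V$ and $I\subset\{1,\dots,N\}$, define the centered energy
\begin{gather}
F_I^V=\frac1N\sum_{i,j\in I,\ i<j}z_iz_j\iint V(y-y')\,(\delta_{x_i}-\rho_i)(dy)\,(\delta_{x_j}-\rho_j)(dy').
\end{gather}
We omit $V$ when $V=W_r$, and $I$ when it contains all indices. If $V$ is continuous and positive definite, adding the diagonal terms shows that
\begin{gather}\label{eq:onsager}
F_I^V\ge-2\|V\|_\infty.
\end{gather}

Expanding $F$ and using \eqref{eq:pb}, one finds
\begin{gather}
\rho_N=Z_N^{-1}e^{-\beta\Phi}\pi_N,\qquad \Phi=F+\ell,\qquad \ell(\x)=\sum_i\ell_i(x_i),
\end{gather}
where $\ell_i$ is $z_i(N^{-1}\sum_{j\ne i}z_jW_r*\rho_j-\phi)$ minus its mean under $\rho_i$. Since $\|W_r-W\|_{L^1}\le Cr^2$, we have $\|\ell_i\|_\infty\le C(r^2+N^{-1})$. With Hoeffding's lemma, this gives
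\begin{gather}\label{eq:ell}
|\ell|\le C(1+Nr^2),\qquad \E e^{t\ell}\le e^{Ct^2(1+Nr^4)}\quad(t\in\R).
\end{gather}
We also record that
\begin{gather}\label{eq:Phi}
\E\Phi=0,\qquad|\Phi|\le CN/r=o(N^2),\qquad|E_N-\Phi|\le CN.
\end{gather}

The next lemma is the entropy argument of \cite[Theorem 3.1]{LTZ}, restricted to a set $\cM$.

\begin{lemma}\label{lem:entropy}
Let $\nu$ be a probability measure on $D^N$ with $\cH(\nu\mid\rho_N)\le\cH(\pi_N\mid\rho_N)$. Then
\begin{gather}\label{eq:free}
\cH(\nu\mid\pi_N)\le-\beta\int\Phi\,d\nu.
\end{gather}
If moreover $\E[e^{-3\beta F/2};\cM]\le C_0$ and $\nu(\cM^c)\le N^{-2}$, then $\cH(\nu\mid\pi_N)\le C(1+Nr^4)$.
\end{lemma}

\begin{proof}
One has $\cH(\nu\mid\rho_N)=\cH(\nu\mid\pi_N)+\beta\int\Phi\,d\nu+\log Z_N$ and $\cH(\pi_N\mid\rho_N)=\log Z_N$, which gives \eqref{eq:free}. By H\"older's inequality and \eqref{eq:ell},
\[
\E[e^{-5\beta\Phi/4};\cM]\le C_0^{5/6}\big(\E e^{-15\beta\ell/2}\big)^{1/6}\le e^{C(1+Nr^4)}.
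\]
The variational formula for the entropy then yields
\[
-\beta\int_\cM\Phi\,d\nu\le\frac45\Big(\cH(\nu\mid\pi_N)+\log\E e^{-\frac54\beta\Phi1_\cM}\Big)\le\frac45\cH(\nu\mid\pi_N)+C(1+Nr^4).
\]
The integral over $\cM^c$ is $o(1)$ by \eqref{eq:Phi}. Inserting both bounds in \eqref{eq:free} proves the claim.
\end{proof}

\subsection{Stable and unstable profiles}\label{subsec:profiles}

Since $w$ is bounded, $0\le\kappa<\infty$. We call $w$ stable if $\kappa=0$ and unstable otherwise.

\begin{lemma}\label{lem:profiles}
\begin{enumerate}[(i)]
\item The profile $w^0$ with $w^0(x)=2-|x|$ for $|x|\le1$ is stable.
\item The profile \eqref{eq:quadratic} has $\kappa\ge7/1536$.
\item Every profile that is real analytic near the origin is unstable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\omega$ be the uniform law on the sphere of radius $1/2$. Under $\omega*\omega$ the radius has density $2s$ on $[0,1]$. By Newton's theorem, $W*\omega*\omega(x)=\int_0^12s/\max(s,|x|)\,ds=w^0(x)$. Its Fourier transform $4\pi|\hat\omega(\xi)|^2/|\xi|^2$ is nonnegative and integrable.

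(ii) Put charges $1,-3,3,-1$ on a line with spacing $1/2$. Their total variation is $8$, and
\[
\frac12\iint w\,d\sigma\,d\sigma=10\cdot\frac32-15\cdot\frac{11}8+6\cdot1-\frac23=-\frac7{24}.
\]

(iii) Suppose $w$ is positive definite, and let $e$ be a unit vector. Then $t\mapsto w(te)/w(0)$ is a characteristic function. A characteristic function that is analytic near $0$ belongs to a law with exponential moments, and so is analytic on $\R$. Hence $w(te)=1/t$ for all $t>0$, which contradicts boundedness.
\end{proof}

In particular, no polynomial in $|x|^2$ gives a stable cutoff, however smoothly it is matched to $1/|x|$. The stable profile $w^0$ appears in \cite{LTZ} for a different purpose, as the long range part of a kernel splitting. We write $W^0_\eta=\eta^{-1}w^0(\cdot/\eta)$.

For an unstable profile, a nearly optimal droplet can be built one particle at a time.

\begin{lemma}\label{lem:droplet}
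Let $0<\kappa'<\kappa$. There exist $h>0$ and a periodic sequence $(\zeta_l,y_l)_{l\ge1}$ in $\{\pm1\}\times\R^3$, independent of $N$, such that for all $y\in\R^3$, $k\ge1$ and $p_l\in B(y+ry_l,hr)$,
\[
\frac1N\sum_{l<l'\le k}\zeta_l\zeta_{l'}W_r(p_l-p_{l'})\le-\frac{\kappa'k^2}{Nr}+Ck.
\]
\end{lemma}

\begin{proof}
Choose $\sigma$ with $|\sigma|(\R^3)=1$ and $\frac12\iint w\,d\sigma\,d\sigma<-\kappa'$. Sample $y_1,\dots,y_m$ independently from $|\sigma|$, and let $\zeta_l=\frac{d\sigma}{d|\sigma|}(y_l)$. For large $m$, the quantity
\[
Q=\frac1{2m^2}\sum_{l,l'\le m}\zeta_l\zeta_{l'}w(y_l-y_{l'})
\]
has mean less than $-\kappa'$. Fix a realization with $Q<-\kappa'$, extend it periodically, and choose $h$ with $Q+h\operatorname{Lip}(w)\le-\kappa'$. If $m$ divides $k$, then $\frac12\sum_{l,l'\le k}\zeta_l\zeta_{l'}W_r(p_l-p_{l'})\le-\kappa'k^2/r$. The diagonal and an incomplete period change this by $O(k/r)$, and $Nr\ge1$.
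\end{proof}

\section{Convergence and collapse of the Gibbs measure}\label{sec:gibbs}

In this section, we identify the profiles for which the entropy estimate holds at equilibrium.

\begin{theorem}\label{thm:gibbs}
Under the assumptions of section \ref{subsec:particles}, there are $c,C>0$ such that the following holds for large $N$.
\begin{enumerate}[(i)]
\item If $\kappa=0$, then $\cH(\rho_N\mid\pi_N)\le C(1+Nr^4)$.
\item If $\kappa>0$, then with $\rho_N$-probability at least $1-e^{-cN/r}$ some closed ball of radius $r$ contains at least $cN$ particles. Moreover, $\cH(\rho_N\mid\pi_N)\ge cN\log N$.
\end{enumerate}
\end{theorem}

The proof uses three lemmas, which will also give the lower bound on the lifetime. For a configuration $\x$, consider the unsigned potential
\[
u(y)=\frac1N\sum_{j=1}^Ng(y-x_j).
\]
We say that particle $i$ is \emph{$A$-crowded} if $u(x_i)>A$, and we let $n_A(\x)$ be the number of such particles. A set $I$ of indices is \emph{$A$-dilute} if $N^{-1}\sum_{j\in I}g(x_i-x_j)\le A$ for all $i\in I$. In that case
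\begin{gather}\label{eq:dilute}
\frac1N\sum_{j\in I}g(y-x_j)\le2A\qquad\text{for all }y\in\R^3.
\end{gather}
Indeed, if $x_i$ is the particle of $I$ nearest to $y$, then $|x_i-x_j|\le2|y-x_j|$ for all $j\in I$.

The first lemma gives the entropy cost of crowding. Its exponent $2$ determines the constant in \eqref{eq:Gamma}.

\begin{lemma}\label{lem:crowd}
For each $\delta\in(0,1)$ there is $A_\delta$ such that, for $A\ge A_\delta$ and large $N$,
\[
\bP(n_A\ge n)\le\Big(\frac{A_\delta}A\Big)^n\Big(\frac nN\Big)^{(2-\delta)n}\quad(1\le n\le N),\qquad\bP(n_A\ge1)\le N^{-3}.
\]
\end{lemma}

\begin{proof}
Choose $0<\theta<\delta/3$ with $\gamma(1+\theta)<1$, so that $m=Nr^{1+\theta}$ is a positive power of $N$. Consider nested dyadic cubes with sides $s=r,2r,4r,\dots$, up to the first side exceeding $\operatorname{diam}D$. Fewer than $N^3$ of them meet $D$. Call a cube of side $s$ heavy if it contains at least $BNs^{1+\theta}$ particles, and write $3Q$ for the concentric cube with three times the side of $Q$.

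We have $g(x_i-x_j)\le\sum_s2s^{-1}1_{|x_i-x_j|\le s}$. If $x_i$ lies in no $3Q$ with $Q$ heavy, it follows that
\[
u(x_i)\le54B\sum_ss^\theta\le C_\theta B.
\]
Take $B=A/C_\theta$, and assume $A\ge C_\theta$. Every $A$-crowded particle then lies in $O=\bigcup3Q$, where the union is over the maximal heavy cubes.

Suppose $n_A\ge n\ge1$, and let $k\ge n$ be the number of particles in $O$. The maximal heavy cubes are disjoint, so their sides $s_Q$ satisfy $BN\sum_Qs_Q^{1+\theta}\le k$. Hence $k\ge m$, there are at most $k/m$ such cubes, and
\[
|O|\le27\sum_Qs_Q^3\le27\Big(\frac k{BN}\Big)^{3/(1+\theta)}\le\frac{27}B\Big(\frac kN\Big)^{3-\delta}.
\]
The number of families of at most $k/m$ cubes is at most $N^{3k/m}\le2^k$. For a fixed family, the probability that $O$ contains $k$ particles is at most $\binom Nk(C|O|)^k$, because $\rho_\pm$ are bounded. Therefore
\[
\bP(n_A\ge n)\le\sum_{\max(n,m)\le k\le N}t_k,\qquad t_k=\Big(\frac{C_1}A\Big)^k\Big(\frac kN\Big)^{(2-\delta)k},
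\]
with $C_1$ independent of $A$. Let $A_\delta=\max(C_\theta,2e^2C_1)$. For $A\ge A_\delta$ and $k<N$ one has $t_{k+1}/t_k\le e^2C_1/A\le1/2$. The sum is thus at most $2t_n$, and also at most $2^{1-m}$.
\end{proof}

The second lemma says that a dilute set of particles does not feel the instability, at any temperature.

\begin{lemma}\label{lem:dilute}
Let $A,b>0$. There are $C$ and $b_0>0$ such that, for large $N$ and every $I\subset\{1,\dots,N\}$,
\[
\E\big[e^{-bF_I}+e^{b_0F_I};\ I\text{ is $A$-dilute}\big]\le C.
\]
\end{lemma}

\begin{proof}
Let $V$ be a continuous even kernel with $|V|\le C_0g$, and put $v^2=\sup_x\int_DV(y-x)^2dy$. The functions $\xi_i=z_i(V(\cdot-x_i)-V*\rho_i)$ are independent centered random elements of $L^2(D)$ with $\|\xi_i\|_2\le2v$. We can write
\[
F_I^V=\sum_{j\in I}z_j\Big(h_j(x_j)-\int h_j\,d\rho_j\Big),\qquad h_j=\frac1N\sum_{i\in I,\ i<j}\xi_i.
\]
If $I$ is $A$-dilute, then $\|h_j\|_\infty\le C_1$ for all $j$ by \eqref{eq:dilute}, with $C_1=C_1(A,C_0)$. Let $d_j$ be the $j$th summand of $F_I^V$ multiplied by the indicator of $\{\|h_j\|_\infty\le C_1\}$. The $d_j$ are martingale differences, bounded by $2C_1$, with conditional variances at most $C\|h_j\|_2^2$. For $|t|\le\max(b,1)$, it follows that
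\[
\E[e^{2td_j}\mid x_1,\dots,x_{j-1}]\le\exp(C_2t^2\|h_j\|_2^2),\qquad C_2=C_2(A,b,C_0).
\]
Thus $\exp(2t\sum d_j-C_2t^2\sum\|h_j\|_2^2)$ has mean at most $1$. By the Cauchy-Schwarz and Jensen inequalities,
\[
\big(\E e^{t\sum d_j}\big)^2\le\E\exp\Big(C_2t^2\sum_j\|h_j\|_2^2\Big)\le\max_j\E\exp\big(C_2t^2N\|h_j\|_2^2\big).
\]
Hoeffding's inequality in Hilbert space \cite[Theorem 3.5]{Pinelis} states that a sum of independent centered vectors with norms at most $c_i$ has norm at least $s$ with probability at most $2\exp(-s^2/(2\sum c_i^2))$. Hence $\bP(N\|h_j\|_2^2\ge s)\le2e^{-s/(8v^2)}$, and we obtain
\begin{gather}\label{eq:small}
\E[e^{tF_I^V};\ I\text{ is $A$-dilute}]\le\sqrt3\qquad\text{if }16C_2t^2v^2\le1.
\end{gather}

For $V=W_r$ one has $v\le C$, so \eqref{eq:small} applies with a small $t=b_0$. For the negative exponent, take $V=W_r-W^0_\eta$ with $\eta\ge r$. This kernel vanishes outside $B(0,\eta)$ and satisfies $|V|\le C_0g$ with $C_0$ independent of $\eta$. So $v^2\le4\pi C_0^2\eta$, and we can fix $\eta$, independently of $N$, such that \eqref{eq:small} applies with $t=-b$. Finally, $F_I\ge F_I^V-4/\eta$ by \eqref{eq:onsager}.
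\end{proof}

We now combine the two estimates. We use the convention $0^0=1$.

\begin{lemma}\label{lem:weight}
Let $b>0$, $\delta\in(0,1)$ and $A\ge A_\delta$, and put $\cB_n=\{n_{2A}\le n\le n_A\}$. For large $N$ and all integers $0\le n\le N$,
\[
\E[e^{-bF};\cB_n]\le C^{n+1}\Big(\frac nN\Big)^{(2-2\delta)n}\exp\Big(\frac{b\kappa n^2}{Nr}\Big).
\]
\end{lemma}

\begin{proof}
Given $\x\in\cB_n$, choose a set $J$ of exactly $n$ indices that contains all $2A$-crowded particles. Its complement $I$ is $2A$-dilute. We estimate $F-F_I$, which is a sum over the pairs that meet $J$. The centering terms contribute $O(n)$, since $W_r*\rho_\pm$ are uniformly bounded. The interactions between $I$ and $J$ contribute $O(n)$ by \eqref{eq:dilute}. By the definition of $\kappa$,
\[
\frac1N\sum_{i,j\in J,\ i<j}z_iz_jW_r(x_i-x_j)\ge-\frac{\kappa n^2}{Nr}-\frac{n|w(0)|}{2Nr}.
\]
Hence $F\ge F_I-Cn-\kappa n^2/(Nr)$.

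The set $I$ depends on $\x$, and a direct sum over its possible values would be too costly. We therefore apply H\"older's inequality first, with $p=3/\delta$:
\[
\E[e^{-bF};\cB_n]\le e^{Cn+b\kappa n^2/(Nr)}\,\bP(n_A\ge n)^{1-1/p}\Big(\sum_{|I|=N-n}\E[e^{-pbF_I};\ I\text{ is $2A$-dilute}]\Big)^{1/p}.
\]
By Lemma \ref{lem:dilute} with $pb$ in place of $b$, the last sum is at most $C\binom Nn\le Ce^n(n/N)^{-n}$. The result follows from Lemma \ref{lem:crowd}, because $(2-\delta)(1-1/p)-1/p\ge2-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
(i) Take $b=3\beta/2$, $\delta=1/2$ and $A=2A_{1/2}$. Since $\{n_A=n\}\subset\cB_n$, Lemma \ref{lem:weight} gives
\[
\E[e^{-bF};n_A=n]\le C^{n+1}(n/N)^n\le C2^{-n}\qquad\text{for }n\le\theta N,
\]
where $\theta=1/(2C)$. By \eqref{eq:onsager} and Lemma \ref{lem:crowd}, $\E[e^{-bF};n_A>\theta N]\le e^{C/r}2^{-\theta N}$, which tends to $0$ as $\gamma<1$. So $\E e^{-bF}\le C$, and Lemma \ref{lem:entropy} applies with $\nu=\rho_N$ and $\cM=D^N$.

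(ii) Fix $y\in D$ and use Lemma \ref{lem:droplet} with $\kappa'=\kappa/2$. Place $k=\lfloor aN/2\rfloor$ particles, with signs $\zeta_1,\dots,\zeta_k$, uniformly in the balls of that lemma. Place the others uniformly in $D$, all independently. Jensen's inequality for this trial law gives
\[
\log\int_{D^N}e^{-\beta E_N}d\x\ge\frac{\beta\kappa'k^2}{Nr}-CNL\ge\frac{3c_1N}r.
\]
Therefore $\rho_N(\beta E_N\ge-c_1N/r)\le|D|^Ne^{-2c_1N/r}\le e^{-c_1N/r}$.

The kernel $W_r^0$ is positive definite, and $|W_r-W_r^0|\le Cr^{-1}1_{|x|\le r}$. Consequently,
\[
E_N\ge-CN-\frac C{Nr}\,\#\{(i,j):|x_i-x_j|\le r\}.
\]
If $\beta E_N<-c_1N/r$, there are thus at least $cN^2$ such pairs, and some $\bar B(x_i,r)$ contains at least $cN$ particles. Call this last event $G$. It satisfies $\pi_N(G)\le N2^N(Cr^3)^{cN-1}$. The entropy bound now follows from the elementary inequality
\begin{gather}\label{eq:event}
\cH(\nu\mid\pi_N)\ge\nu(G)\log\frac1{\pi_N(G)}-\log2,
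\end{gather}
which holds for every probability measure $\nu$ and every event $G$.
\end{proof}

For the quantities used in sampling, the theorem has the following consequence. Let $\rho_{N,\pm}$ be the law of one particle of sign $\pm$ under $\rho_N$, and let $\mu_N=N^{-1}\sum_i\delta_{x_i}$.

\begin{corollary}\label{cor:sampling}
If $\kappa=0$, then $\|\rho_{N,\pm}-\rho_\pm\|_{L^1}\le C(N^{-1/2}+r^2)$. If $\kappa>0$, then for every $\alpha>3/2$,
\[
\liminf_{N\to\infty}\int\|\mu_N-a_+\rho_+-a_-\rho_-\|_{H^{-\alpha}}\,d\rho_N>0.
\]
\end{corollary}

\begin{proof}
Superadditivity gives $N_\pm\cH(\rho_{N,\pm}\mid\rho_\pm)\le\cH(\rho_N\mid\pi_N)$, and Pinsker's inequality proves the first claim. For the second, let $c$ be as in Theorem \ref{thm:gibbs}. Fix a smooth bump $0\le\varphi\le1$, equal to $1$ near $0$, whose translates all have integral at most $c/2$ against $\rho_\pm$. Test with the translate centered at the ball given by that theorem.
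\end{proof}

\section{Lifetime of the Poisson-Boltzmann state for unstable profiles}\label{sec:life}

We now assume $\kappa>0$ and study how long the dynamics takes to detect the instability.

\subsection{The main result}

Let $\rho_N^t$ be the law at time $t$ of \eqref{eq:sde} with initial law $\pi_N$. Recall that $\Gamma_N=NrL^2/(\beta\kappa)$.

\begin{theorem}\label{thm:life}
Under the assumptions of section \ref{subsec:particles}, suppose $\kappa>0$, and let $\varepsilon\in(0,1)$.
\begin{enumerate}[(i)]
\item There is $C$ such that, for large $N$,
\[
\sup_{0\le t\le\exp((1-\varepsilon)\Gamma_N)}\cH(\rho_N^t\mid\pi_N)\le C(1+Nr^4).
\]
The same bound holds, with $t$ the number of steps, for every Markov chain started from $\pi_N$ that preserves $\rho_N$ and moves at most one particle per step.
\item For the dynamics \eqref{eq:sde}, uniformly in $t\ge\exp((1+\varepsilon)\Gamma_N)$, as $N\to\infty$,
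\[
\frac1N\cH(\rho_N^t\mid\pi_N)\to+\infty,\qquad\frac1N\int E_N\,d\rho_N^t\to-\infty.
\]
\end{enumerate}
\end{theorem}

For $\gamma\ge1/4$, the bound in (i) is independent of $N$, like the bound in \cite{LTZ}. By the proof of Corollary \ref{cor:sampling}, the one-particle laws of \eqref{eq:sde} stay within $C(N^{-1/2}+r^2)$ of $\rho_\pm$ in $L^1$ throughout the period in (i).

\subsection{The lower bound on the lifetime}

\begin{proof}[Proof of Theorem \ref{thm:life}(i)]
Let $\delta=\varepsilon/12$, $A=A_\delta$ and $n_*=\lfloor NrL/(\beta\kappa)\rfloor$. For $n\le n_*$ we have $n/N\le CrL$ and $\beta\kappa n/(Nr)\le L$. Lemma \ref{lem:weight} therefore gives
\begin{gather}\label{eq:sub}
\E[e^{-bF};\cB_n]\le C\exp\big(-(2-3\delta-b/\beta)Ln\big),\qquad0\le n\le n_*.
\end{gather}
With $\chi(s)=\min(s_+,1)$, define a continuous count of the crowded particles by
\[
R(\x)=\sum_i\chi\big(u(x_i)/A-1\big).
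\]
It satisfies $n_{2A}\le R\le n_A$, so $\x\in\cB_{\lceil R(\x)\rceil}$. Also $|\nabla R|\le N^C$. Put
\[
\cM=\{R<n_*\},\qquad\Sigma=\{n_*-9\le R<n_*\},\qquad\lambda=e^{-\beta\Phi}\pi_N.
\]
The measure $\lambda$ is a multiple of $\rho_N$. Summing \eqref{eq:sub} with $b=3\beta/2$ gives $\E[e^{-3\beta F/2};\cM]\le C$. Using \eqref{eq:sub} with $b=\beta$, together with $Ln_*\sim\Gamma_N$ and $|\ell|=o(\Gamma_N)$, gives
\begin{gather}\label{eq:bottleneck}
\lambda(\Sigma)\le e^{-(1-4\delta)\Gamma_N}.
\end{gather}
The entropy relative to $\rho_N$ does not increase along any Markov evolution that preserves $\rho_N$. By Lemma \ref{lem:entropy}, it remains to prove that $\rho_N^t(\cM^c)\le N^{-2}$.

Let $S=\{n_A=0,\ F\le Nr\}$. Lemmas \ref{lem:crowd} and \ref{lem:dilute} give $\pi_N(S^c)\le N^{-3}+Ce^{-b_0Nr}\le2N^{-3}$. On $S$ we have $R=0$ and $\pi_N\le e^{CNr}\lambda$.

For the diffusion, take $f=\chi(n_*-R)$. It equals $1$ on $S$ and $0$ on $\cM^c$, and its gradient vanishes almost everywhere outside $\Sigma$. For the process with initial measure $\lambda$, the integral of $(f(X_t)-f(X_0))^2$ is
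\[
2\int f(f-e^{t\cL}f)\,d\lambda\le\frac{2t}\beta\int|\nabla f|^2d\lambda,
\]
by the spectral theorem. Hence
\begin{gather}\label{eq:escape}
\rho_N^t(\cM^c)\le2N^{-3}+tN^Ce^{CNr}\lambda(\Sigma).
\end{gather}

For a chain, we check that moving one particle from $x_j$ to $x_j'$ changes $R$ by at most $9$. Let $I$ be the set of $i\ne j$ with $u(x_i)<2A$ before or after the move. Only the terms of $R$ with index in $I\cup\{j\}$ can change, and $I$ is $2A$-dilute. By \eqref{eq:dilute}, the change is at most
\[
1+\frac1{AN}\sum_{i\in I}\big(g(x_i-x_j)+g(x_i-x_j')\big)\le9.
\]
A trajectory from $S$ to $\cM^c$ must therefore visit $\Sigma$. A union bound over the steps and the invariance of $\lambda$ give \eqref{eq:escape} again.

Since $Nr+\log N=o(\Gamma_N)$, \eqref{eq:bottleneck} and \eqref{eq:escape} imply $\rho_N^t(\cM^c)\le N^{-2}$ for $t\le e^{(1-\varepsilon)\Gamma_N}$.
\end{proof}

\subsection{The upper bound on the lifetime}

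We will build a new droplet by carrying uncrowded particles to a quiet place, one at a time. The configuration may already contain droplets, near which the potential can be of order $1/r$. The next lemma allows us to go around them. It rests on the fact that a random line in $\R^3$ rarely passes close to a given point.

\begin{lemma}\label{lem:lines}
There is $C=C(D)$ such that the following holds. If $v=g*\mu$ for a positive measure $\mu$ of mass at most $1$, then for all $M\ge1$ and $f\in C^1(\bar D)$,
\[
\iint_{(D\cap\{v\le M\})^2}|f(q)-f(q')|^2dq\,dq'\le C\int_{D\cap\{v\le CM\}}|\nabla f|^2.
\]
\end{lemma}

\begin{proof}
The domain is connected and satisfies a uniform interior ball condition. So there are $m$ and $s>0$, depending only on $D$, with the following property. For all $q,q'\in D$ there are balls $B_1,\dots,B_m\subset D$ of radius $s$ such that every polygonal path $q,p_1,\dots,p_m,q'$ with $p_l\in B_l$ lies in $D$. Choose the $p_l$ independently and uniformly in these balls.

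Let $p$ be uniform in one of the balls, let $q_0\in D$ and $x\ne q_0$, and let $\alpha$ be the angle between $p-q_0$ and $x-q_0$. The segment $[q_0,p]$ stays at distance at least $|x-q_0|\sin\alpha$ from $x$. Thus
\[
\sup_{y\in[q_0,p]}g(y-x)\le\frac{g(q_0-x)}{\sin\alpha}.
\]
For $x=q_0$ the supremum is simply $g(0)$. The direction of $p-q_0$ has a bounded density on the sphere, where $1/\sin\alpha$ is integrable. Integrating in $\mu(dx)$, we see that the mean of $\sup_{[q_0,p]}v$ is at most $Cv(q_0)$. The mean of each $v(p_l)$ is at most $C$. Hence, if $v(q),v(q')\le M$, the whole path lies in $\{v\le C_1M\}$ with probability at least $1/2$.

Put $G=|\nabla f|^21_{D\cap\{v\le C_1M\}}$ and $\Psi(q)=\int_D\int_0^1G((1-t)q+tp)\,dt\,dp$. Applying the Cauchy-Schwarz inequality along these paths and averaging, we get
\[
|f(q)-f(q')|^2\le C\Big(\Psi(q)+\Psi(q')+\int_D\Psi\Big).
\]
Finally $\int_D\Psi\le8|D|\int G$, by a change of variables in $q$ for $t\le1/2$ and in $p$ for $t>1/2$.
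\end{proof}

The construction gives a Poincar\'e type inequality on the set of configurations that still have many uncrowded particles.

\begin{lemma}\label{lem:paths}
Let $A,\delta>0$ and $\Omega=\{n_A\le aN/2\}$. For large $N$ and all $f\in H^1(D^N)$,
\[
\int_\Omega f^2d\rho_N\le e^{(1+\delta)\Gamma_N}\int|\nabla f|^2d\rho_N+e^{-\Gamma_N}\int f^2d\rho_N.
\]
\end{lemma}

\begin{proof}
By density, we may take $f\in C^1(\bar D^N)$. Choose $\kappa'$ with $\kappa/(1+\delta)<\kappa'<\kappa$. Take $h,\zeta_l,y_l$ from Lemma \ref{lem:droplet}, and put
\[
R_0=1+h+\max_l|y_l|,\qquad K=\Big\lceil\frac{3NrL}{\beta\kappa'}\Big\rceil=o(N).
\]

\emph{Step 1: the site of the droplet.} Fix a ball with closure in $D$, and let $Y$ be its intersection with $r\mathbb Z^3$. Then $|Y|\le N^3$. For every configuration, the average of $u$ over $Y$ is at most a constant $C_*$. So $\Omega$ is the union of the sets $\Omega_y=\{\x\in\Omega:u(y)\le C_*\}$, $y\in Y$.

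Fix $y\in Y$, and let $B_*=B(y,R_0r)\subset D$. For $\x\in\Omega_y$, the ball $B_*$ contains at most $C_*R_0Nr$ particles, and $u\le(1+R_0)C_*$ on $B_*$.

\emph{Step 2: the random path.} Given $\x\in\Omega_y$, choose $i_1,\dots,i_K$ successively. The index $i_l$ is uniform among the unused particles of sign $\zeta_l$ that are not $A$-crowded in $\x$. There are always at least $aN/4$ choices. Independently, choose $p_l$ uniformly in $B_l=B(y+ry_l,hr)\subset B_*$. Let $\x^k$ be obtained from $\x$ by moving particle $i_l$ to $p_l$ for all $l\le k$. Then
\begin{gather}\label{eq:telescope}
f(\x)^2\le2f(\x^K)^2+2K\sum_{k=1}^K|f(\x^k)-f(\x^{k-1})|^2.
\end{gather}
The interactions removed in passing from $\x$ to $\x^k$ are bounded in total by $C\sum_{l\le k}u(x_{i_l})\le Ck$. The new interactions with unmoved particles are bounded by $C\sum_{l\le k}u(p_l)\le Ck$. The external energy changes by $O(k)$. With Lemma \ref{lem:droplet}, this shows that the density $\rho_N$ satisfies
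\begin{gather}\label{eq:ratio}
\rho_N(\x)\le\rho_N(\x^k)\exp\Big(Ck-\frac{\beta\kappa'k^2}{Nr}\Big).
\end{gather}

\emph{Step 3: the distribution of $\x^k$.} Let $\x$ be distributed according to the measure $1_{\Omega_y}\rho_N$. The density of $\x^k$ at $\x'$ is
\[
\sum_{i_1,\dots,i_k}\ \prod_{l\le k}\frac{1_{B_l}(x'_{i_l})}{|B_l|}\int_{D^k}1_{\Omega_y}(\x)\rho_N(\x)\Pr(i_1,\dots,i_k\mid\x)\,dx_{i_1}\cdots dx_{i_k},
\]
where $\x$ agrees with $\x'$ in the other coordinates. By Step 1, it vanishes unless $\x'$ has at most $CNr+K\le CNrL$ particles in $B_*$. In that case at most $(CNrL)^k$ lists contribute. Each list has probability at most $(4/(aN))^k$, and $|B_l|=cr^3$. By \eqref{eq:ratio}, the density is at most $\Theta_k\rho_N(\x')$, where
\[
\Theta_k=\Big(\frac{CL}{r^2}\Big)^k\exp\Big(-\frac{\beta\kappa'k^2}{Nr}\Big).
\]
Maximizing a quadratic function of $k$, and using the definition of $K$, we find
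\begin{gather}\label{eq:congestion}
\max_{0\le k\le K}\log\Theta_k\le\frac{Nr(2L+\log(CL))^2}{4\beta\kappa'}=\Big(\frac\kappa{\kappa'}+o(1)\Big)\Gamma_N,\qquad\log\Theta_K\le-\frac{KL}2\le-\frac32\Gamma_N.
\end{gather}

\emph{Step 4: a single move.} For a configuration $\x'$, let $v_i(q)=N^{-1}\sum_{j\ne i}g(q-x_j')$, and let $\x'_{i\to p}$ denote $\x'$ with particle $i$ moved to $p$. If $\x'=\x^{k-1}$ and $i=i_k$, then both $v_i(x_i')$ and $v_i(p_k)$ are at most $C+K/(Nr)\le M$, where $M=C_2L$. So the mean of $|f(\x^k)-f(\x^{k-1})|^2$ over $i_k$ and $p_k$ is at most $T(\x^{k-1})$, where
\[
T(\x')=\frac C{r^3}\sum_i1_{v_i(x_i')\le M}\int_{D\cap\{v_i\le M\}}|f(\x'_{i\to p})-f(\x')|^2dp.
\]
Freeze all coordinates except the $i$th. On $\{v_i\le CM\}$, the density $\rho_N$ varies by a factor of at most $e^{CL}\le N^C$. Lemma \ref{lem:lines} therefore gives
\[
\int T\,d\rho_N\le N^C\int|\nabla f|^2d\rho_N.
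\]

We now average \eqref{eq:telescope}, use Steps 3 and 4, and sum over $y\in Y$:
\[
\int_\Omega f^2d\rho_N\le2N^3\Theta_K\int f^2d\rho_N+N^C\max_{0\le k\le K}\Theta_k\int|\nabla f|^2d\rho_N.
\]
The lemma follows from \eqref{eq:congestion}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:life}(ii)]
Let $f_t=d\rho_N^t/d\rho_N=e^{t\cL}f_0$ and $M=N^2$. By \eqref{eq:Phi}, $|\log f_0|\le M$, and hence $|\log f_t|\le M$ for all $t$.

We first bound the Fisher information at each time. By Stein's theorem (\cite[Chapter III, Theorem 1]{Stein}, see also \cite[Section 1.4]{Davies}), for $1<p\le2$ a symmetric Markov semigroup extends to an analytic family of contractions of $L^p$ in the sector $|\arg z|<\pi(1-1/p)$. Take $1-1/p=1/M$. The sector contains the closed disc of radius $t/M$ about $t$, and $\|f_0\|_p\le\|f_0\|_1^{1/p}\|f_0\|_\infty^{1/M}\le e$, with norms taken under $\rho_N$. Cauchy's estimate gives $\|\cL f_t\|_1\le\|\cL f_t\|_p\le eM/t$. Therefore
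\[
\frac4\beta\int|\nabla\sqrt{f_t}|^2d\rho_N=-\int(\cL f_t)\log f_t\,d\rho_N\le\frac{eN^4}t.
\]

Fix $A>A_{1/2}$, and apply Lemma \ref{lem:paths} to $\sqrt{f_t}$ with $\delta=\varepsilon/2$. For all $t\ge e^{(1+\varepsilon)\Gamma_N}$,
\[
\rho_N^t(n_A\le aN/2)\le CN^4e^{-\varepsilon\Gamma_N/2}+e^{-\Gamma_N}\to0.
\]
On the other hand, $\pi_N(n_A>aN/2)\le(A_{1/2}/A)^{aN/2}$ by Lemma \ref{lem:crowd}. So \eqref{eq:event} yields
\[
\liminf_{N\to\infty}\ \inf_{t\ge\exp((1+\varepsilon)\Gamma_N)}\frac1N\cH(\rho_N^t\mid\pi_N)\ge\frac a2\log\frac A{A_{1/2}}.
\]
Since $A$ is arbitrary, the entropy per particle diverges. The statement about the energy follows from \eqref{eq:free} and $|E_N-\Phi|\le CN$.
\end{proof}

\begin{remark}
Theorem \ref{thm:life} concerns the dynamics started from $\pi_N$, and does not address the approach to the PB state from other initial data. Part (ii) shows that a positive fraction of the particles has become crowded and that the energy per particle has diverged. It does not assert that the macroscopic droplet of Theorem \ref{thm:gibbs}(ii) has formed by then.
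\end{remark}

\begin{remark}
These results do not conflict with the theorems of \cite{LTZ}, or with its three-dimensional experiment, which uses a Lennard-Jones core. They show that its equilibrium estimate cannot be extended to the cutoff \eqref{eq:quadratic} for any $\gamma\in(0,1)$ or any temperature. With the profile $2-|x|$ and $1/4\le\gamma<1$, the estimate holds at every temperature.
\end{remark}

\end{document}
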